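# On the Exact Tails of the Sample Standard Deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard deviation bounds turn Bernstein's inequality into an empirical one, and Gao and Zhou (2013) built their margin bounds for AdaBoost on a sharpened pair of them. We determine how far this pair can be improved. Let $\hat V_m$ be the sample variance of $m$ independent, not necessarily identically distributed, variables in $[0,1]$, and let $\sigma^2=E[\hat V_m]$. We first show by example that their upper-tail bound is false. We then prove that the worst-case probability of $\sqrt{\hat V_m}>\sigma+x/\sqrt m$, over all sample sizes and distributions, is exactly the normal tail $\bar\Phi(2x)$ for $x\ge1$, and is strictly larger for $0<x<1$. The worst-case probability of $\sqrt{\hat V_m}<\sigma-x/\sqrt m$ is exactly $e^{-x^2}$ for every $x>0$. We also solve the upper-tail problem at a given variance: subject to $m\sigma^2\le v$, the worst-case probability of $m\hat V_m\ge k$ is exactly the tail of the Poisson law with mean $v$, for every integer $k\ge v+2$. All results hold with the same constants in Hilbert space.

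**Keywords:** sample variance; concentration inequalities; empirical Bernstein bounds; optimal constants; margin theory

## 1. Introduction

Empirical Bernstein bounds (Audibert et al., 2009; Maurer and Pontil, 2009) control the mean of bounded variables through the observed variance. Their usual proof combines Bennett's inequality with a *standard deviation bound*, which says that the sample standard deviation lies within $O(1/\sqrt m)$ of the true one, however small the latter may be.

Gao and Zhou (2013) used this route to answer the objection of Breiman (1999) to the margin explanation of AdaBoost. Their main results start from two standard deviation bounds, one for each tail. The upper-tail bound is narrower than that of Maurer and Pontil (2009) by a factor of about $\sqrt8$. The order of their margin bounds has since been studied closely (Grønlund et al., 2019; Larsen and Schalburg, 2025). To our knowledge, the best possible form of the standard deviation bounds has not been determined.

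There are two obstacles. The sample variance is a quadratic statistic, and the obvious comparison with a sum of independent terms introduces a bias. Also, Chernoff's method overestimates a normal tail by an unbounded factor, so it cannot identify the best constant for the upper tail at a given confidence level.

In this paper, we first derive lower bounds from samples of rare events. They show that the upper-tail bound of Gao and Zhou fails at every confidence parameter $\delta\le0.0227$. We then prove that these lower bounds are exact. The smallest valid widths are $z_\delta/(2\sqrt m)$ for the upper tail, where $z_\delta$ is the normal quantile, and $\sqrt{\ln(1/\delta)/m}$ for the lower tail. The second formula holds for every $\delta$, and the first holds precisely when $z_\delta\ge2$. Both widths are valid for every $m\ge2$, with no remainder term. They come from two comparisons of $m\hat V_m$ with a Poisson variable, one for tail probabilities and one for size-biased distributions.

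Sections 2 and 3 give notation and earlier results. Section 4 presents the lower bounds and Section 5 the matching upper bounds. Proofs are collected in Section 6, and Section 7 concludes.

## 2. Notations

We call $X_1,\dots,X_m$ *admissible* if $m\ge2$ and the variables are independent and take values in a common closed ball of diameter $1$ in a separable real Hilbert space. Independent variables in $[0,1]$ are the one-dimensional case. Put
$$
\hat V_m=\sum_{i\ne j}\frac{\|X_i-X_j\|^2}{2m(m-1)},\qquad \sigma^2=E[\hat V_m],\qquad Z=m\hat V_m .
$$
If $\bar X$ is the sample mean and $Q=\sum_i\|X_i-\bar X\|^2$, then
$$
Z=\frac{m}{m-1}\,Q=\frac1{m-1}\sum_{i<j}\|X_i-X_j\|^2. \tag{1}
$$
For $x>0$, the worst-case upper and lower tails are
$$
U(x)=\sup\Pr\Big[\sqrt{\hat V_m}>\sigma+\frac{x}{\sqrt m}\Big],\qquad
L(x)=\sup\Pr\Big[\sqrt{\hat V_m}<\sigma-\frac{x}{\sqrt m}\Big],
$$
where the suprema run over all $m$ and all admissible variables. The two events can also be written as $\sqrt Z>\sqrt{E[Z]}+x$ and $\sqrt Z<\sqrt{E[Z]}-x$.

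We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and define $z_\delta$ by $\bar\Phi(z_\delta)=\delta$. In particular, $\bar\Phi(2)=0.02275\ldots$. The gamma density and distribution function with shape $y>0$ are
$$
g_y(r)=\frac{r^{y-1}e^{-r}}{\Gamma(y)},\qquad G(y,v)=\int_0^v g_y(r)\,dr .
$$
A Poisson variable with mean $v$ is denoted by $N_v$. For integers $k\ge1$ we have $\Pr[N_v\ge k]=G(k,v)$. The indicator of an event is $I[\cdot]$.

## 3. Background

The standard result is the following.

**Theorem 1** (Maurer and Pontil, 2009, Theorem 10). *For independent $X_1,\dots,X_m$ in $[0,1]$ with $m\ge2$, each of $\sqrt{\hat V_m}-\sigma$ and $\sigma-\sqrt{\hat V_m}$ exceeds $\sqrt{2\ln(1/\delta)/(m-1)}$ with probability at most $\delta$.*

For the same variables with $m\ge5$, Gao and Zhou (2013, Theorem 5) state that
$$
\Pr\Big[\sqrt{\hat V_m}>\sigma+\sqrt{\tfrac{\ln(1/\delta)}{4m}}\Big]\le\delta, \tag{2}
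$$
$$
\Pr\Big[\sqrt{\hat V_m}<\sigma-\sqrt{\tfrac{2\ln(1/\delta)}{m}}\Big]\le\delta. \tag{3}
$$

Theorem 1 comes from the entropy method for self-bounding functions (Boucheron et al., 2000; Maurer, 2006). More recently, Martinez-Taboada and Ramdas (2025) gave variance bounds that adapt to the fourth moment and match Bernstein's inequality to first order. These use more of the sample than $\hat V_m$, and can be narrower than ours for particular distributions. Both approaches rest on exponential moments, and neither determines $U$.

More is known for sums. Okamoto (1958) bounded the two tails of the square root of a binomial variable by $e^{-2x^2}$ and $e^{-x^2}$. Away from the mean, sums of Bernoulli variables have smaller tails than the Poisson law (Hoeffding, 1956; Anderson and Samuels, 1967). For general bounded summands, Bentkus (2004) obtained such comparisons up to a constant factor. Vlassis and Thomas (2026) proved Gaffke's conjecture, which yields finite-sample confidence intervals for a common *mean* with asymptotically normal width (Ming et al., 2026). Our Lemma 2 on sums is close in spirit to these results, but we do not use them.

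## 4. Lower Bounds from Rare Events

If each $X_i$ equals $1$ with probability $\lambda/m$ and $0$ otherwise, then $Z$ is nearly the number of ones, and so is nearly Poisson. This leads to the following theorem, proved in Section 6.1.

**Theorem 2.** *The following hold even if the suprema are restricted to i.i.d. variables in $[0,1]$ and to $m\ge m_0$, for any fixed $m_0$.*

1. *For every $x>0$, $L(x)\ge e^{-x^2}$ and $U(x)\ge\bar\Phi(2x)$.*
2. *For $0<x<1$, $U(x)>\bar\Phi(2x)$.*
3. *For $v>0$ and every integer $k\ge1$, $\sup\{\Pr[Z\ge k]:E[Z]\le v\}\ge\Pr[N_v\ge k]$.*

**Corollary 1.** *Eqn. 2 is false for every $\delta\le\bar\Phi(2)$. No constant smaller than $1/2$ can replace its constant $1/4$ for all $\delta$.*

A counterexample can be checked by hand. Take $m=1000$ Bernoulli variables with mean $1/1000$, and $\delta=e^{-15}$. Then $E[Z]<1$. If exactly nine variables equal $1$, then
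$$
\sqrt Z=\sqrt{9\cdot991/999}>2.98>1+\sqrt{15/4},
$$
so the event in Eqn. 2 occurs. Nine ones appear with probability
$$
\frac{0.999^{991}}{9!}\prod_{j=1}^8\Big(1-\frac j{1000}\Big)\ge\frac{0.964}{e\cdot 9!}>3\delta .
$$

The published proof of Eqn. 2 asserts that changing one observation moves $\sqrt{\hat V_m}$ by at most $1/(\sqrt2\,m)$. At the all-zero sample, it can move by $1/\sqrt m$. The example does not contradict the margin bounds of Gao and Zhou. They use Eqn. 2 only in their Lemma 8, at a step where the width $\sqrt{2\ln(1/\delta)/m}$ suffices, and Theorem 5 below supplies that width.

## 5. Main Results

We first show that rare events are the worst case at each level of the variance. The proof is in Section 6.2.

**Theorem 3.** *Let $X_1,\dots,X_m$ be admissible with $E[Z]\le v$, where $v>0$. For every real $y\ge v+2$,*
$$
\Pr[Z\ge y]\le G(y,v).
$$
*Consequently, for every integer $k\ge v+2$,*
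$$
\sup\big\{\Pr[m\hat V_m\ge k]:\ m\sigma^2\le v\big\}=\Pr[N_v\ge k],
$$
*where the supremum runs over all $m$ and all admissible variables.*

Some gap between $k$ and $v$ is necessary. If $m=2$, $X_1=0$ and $X_2$ is Bernoulli with mean $v<1$, then $\Pr[Z\ge1]=v>\Pr[N_v\ge1]$.

The next theorem is the optimal replacement for Eqn. 2. It is proved in Section 6.3.

**Theorem 4.** *For admissible $X_1,\dots,X_m$ and every $x\ge1$,*
$$
\Pr\Big[\sqrt{\hat V_m}\ge\sigma+\frac x{\sqrt m}\Big]\le\bar\Phi(2x).
$$
*Hence $U(x)=\bar\Phi(2x)$ if and only if $x\ge1$.*

For example, the sample standard deviation exceeds $\sigma+1/\sqrt m$ with probability at most $0.02275\ldots$, and this number cannot be lowered.

The lower tail needs a different argument, given in Section 6.4. A Poisson variable satisfies $E[N_vI[N_v>t]]=v\Pr[N_v>t-1]$. The sample variance satisfies the corresponding inequality.

**Theorem 5.** *For admissible $X_1,\dots,X_m$ and every real $t$,*
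$$
E\big[Z\,I[Z>t]\big]\le E[Z]\,\Pr[Z>t-1]. \tag{4}
$$
*Consequently, $\ln E[e^{\lambda Z}]\le E[Z](e^\lambda-1)$ for every real $\lambda$, and for every $x>0$,*
$$
L(x)=e^{-x^2},\qquad U(x)\le e^{-2x^2}. \tag{5}
$$

Eqn. 4 says that $Z$ has a size-biased coupling bounded by $1$. The passage from such couplings to concentration is due to Ghosh and Goldstein (2011) and Arratia and Baxendale (2015), and our contribution here is Eqn. 4 itself. The exponents in Eqn. 5 are those of Okamoto (1958) for the binomial law. A careful use of the entropy method also reaches them, with $m-1$ in place of $m$. Theorem 4 improves on $e^{-2x^2}$ by a further factor greater than $5x$.

Together with Theorem 2, these results give the best constants at a prescribed confidence level.

**Corollary 2.** *Fix $\delta\in(0,1)$ and $c>0$. Call an inequality valid if it holds with probability at least $1-\delta$ for all $m\ge5$ and all independent $X_1,\dots,X_m$ in $[0,1]$.*

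1. *The inequality $\sigma\le\sqrt{\hat V_m}+c/\sqrt m$ is valid if and only if $c\ge\sqrt{\ln(1/\delta)}$.*
2. *For $\delta\le\bar\Phi(2)$, the inequality $\sqrt{\hat V_m}\le\sigma+c/\sqrt m$ is valid if and only if $c\ge z_\delta/2$.*
3. *For $\bar\Phi(2)<\delta<1/2$, the latter inequality is invalid at $c=z_\delta/2$ and valid at $c=\min\{1,\sqrt{\ln(1/\delta)/2}\}$.*

At $\delta=0.01$, the values of $c$ are as follows.

| | upper tail | lower tail |
|---|---|---|
| Maurer and Pontil (2009), as $m\to\infty$ | 3.035 | 3.035 |
| Gao and Zhou (2013) | 1.073 (invalid) | 3.035 |
| optimal | 1.163 | 2.146 |

Gao and Zhou single out the margin variance as a key statistic of a voting classifier. Margins lie in $[-1,1]$, so rescaling and a union bound give the following.

**Corollary 3.** *Let $\mathcal F$ be a finite set of voting classifiers, fixed before an i.i.d. sample of size $m\ge2$ is drawn. Let $\sigma(f)$ and $\hat\sigma(f)$ be the true and sample standard deviations of the margin of $f$. If $0<\delta/|\mathcal F|\le\bar\Phi(2)$, then with probability at least $1-2\delta$, all $f\in\mathcal F$ satisfy*
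$$
\hat\sigma(f)-\frac{z_{\delta/|\mathcal F|}}{\sqrt m}\le\sigma(f)\le\hat\sigma(f)+2\sqrt{\frac{\ln(|\mathcal F|/\delta)}m}.
$$

The Hilbert space form also covers the diversity of a random ensemble. Let $h_1,\dots,h_m$ be independently drawn classifiers with values in $\{-1,+1\}$, and let $D$ be the input distribution. The vectors $h_i/2$ have norm $1/2$ in $L^2(D)$, and $2\hat V_m$ is the average pairwise disagreement rate of the classifiers.

## 6. Proofs

We use the following standard form of Stirling's estimates (Olver et al., 2010, Section 5.11).

**Lemma 1.** *For $y>0$, let $\rho(y)=\ln\Gamma(y)-(y-\frac12)\ln y+y-\frac12\ln(2\pi)$. Then*
$$
\rho(y)\ge\frac1{12y}-\frac1{360y^3},\qquad \frac{\Gamma'(y)}{\Gamma(y)}\ge\ln y-\frac1{2y}-\frac1{12y^2}.
$$

### 6.1. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let the $X_i$ be i.i.d. Bernoulli with mean $\lambda/m$, and let $K=\sum_iX_i$. Then $Z=K(m-K)/(m-1)$ and $E[Z]=\lambda(1-\lambda/m)$. As $m\to\infty$, the variable $\sqrt Z-\sqrt{E[Z]}$ therefore converges in law to $\sqrt{N_\lambda}-\sqrt\lambda$. The portmanteau theorem for open sets gives, for every $\lambda>0$,
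$$
L(x)\ge\Pr[\sqrt{N_\lambda}<\sqrt\lambda-x],\qquad U(x)\ge\Pr[\sqrt{N_\lambda}>\sqrt\lambda+x].
$$
For $\lambda>x^2$ the first probability is at least $e^{-\lambda}$, so $L(x)\ge e^{-x^2}$. For an integer $k>x^2$, letting $\lambda$ increase to $(\sqrt k-x)^2$ in the second gives
$$
U(x)\ge G\big(k,(\sqrt k-x)^2\big).
$$
The Edgeworth expansion for a sum of $k$ exponential variables (Feller, 1971, Chapter XVI) states that, uniformly in $t$,
$$
G(k,k+t\sqrt k)=\Phi(t)-\phi(t)\frac{t^2-1}{3\sqrt k}+O(1/k).
$$
Substituting $t=-2x+x^2/\sqrt k$ gives
$$
G\big(k,(\sqrt k-x)^2\big)=\bar\Phi(2x)+\phi(2x)\frac{1-x^2}{3\sqrt k}+O(1/k).
$$
Letting $k\to\infty$ completes part 1. For $x<1$, a large finite $k$ gives part 2.

For part 3, fix $0<\eta<\min\{1,v\}$. Let $X_i$ equal $1$ with probability $(v-\eta)/m$, equal $\eta$ with probability $1/(\eta m)$, and equal $0$ otherwise. Then $E[Z]\le mE[X_1^2]=v$. Since $\sum_iX_i$ is bounded in probability, $Z-\sum_iX_i^2$ tends to $0$ in probability. Thus $Z$ converges in law to $N_{v-\eta}+\eta^2N'_{1/\eta}$, where the two Poisson variables are independent. Hence
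$$
\liminf_{m\to\infty}\Pr[Z>k]\ge\Pr[N_{v-\eta}\ge k]\,(1-e^{-1/\eta}),
$$
and we let $\eta\to0$. ∎

*Proof of Corollary 1.* Put $t=\ln(1/\delta)$ and $z=z_\delta\ge2$. The function $ze^{z^2/2}/(1+z^2)$ is increasing for $z\ge2$ and exceeds $\sqrt{2\pi}$ at $z=2$. Therefore
$$
\delta=\bar\Phi(z)\ge\frac{z\phi(z)}{1+z^2}>e^{-z^2},
$$
that is, $\sqrt t<z$. By Theorem 2, the supremum of the probability in Eqn. 2 is at least $\bar\Phi(\sqrt t)>\delta$.

If the width $\sqrt{ct/m}$ is valid for all $\delta$, then $\bar\Phi(2\sqrt{ct})\le e^{-t}$ for all $t$. Letting $t\to\infty$ forces $c\ge1/2$. ∎

### 6.2. Proof of Theorem 3

For $v>0$ and $y>v+1$, define
$$
H(y,v)=\sup_{\theta\ge1}G\big(\theta(y-1)+1,\ \theta v\big).
$$
We show that $H$ bounds the tail of a sum, transfer this bound to $Z$, and then evaluate $H$.

The first step gives each summand a random arrival time and conditions on the arrival that carries the sum past $y$. This decomposition is a form of Russo's formula (Russo, 1981). The reduction to two-point laws is classical.

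**Lemma 2.** *Let $Y_1,\dots,Y_m$ be independent variables in $[0,1]$ with $\sum_jE[Y_j]\le v$, where $v>0$. For $y>v+1$,*
$$
\Pr\Big[\sum_jY_j\ge y\Big]\le H(y,v).
$$

*Proof.* Every law on $[0,1]$ is a mixture of laws with the same mean and at most two atoms. We may therefore assume that the sum is $l+\sum_ja_j\xi_j$. Here $l\ge0$ is a constant, $a_j\in(0,1]$, and the $\xi_j$ are independent Bernoulli variables with means $p_j\in(0,1)$. Put $q_j=1-p_j$ and $r_j=a_jp_j$, so that
$$
l+\sum_jr_j\le v. \tag{6}
$$
We may also assume $l+\sum_ja_j\ge y$, since otherwise the probability is zero.

Take independent real random variables $T_j$ with
$$
\Pr[T_j>u]=\min\{1,\ q_je^{-r_ju}\}.
$$
Thus $T_j$ is exponential with rate $r_j$, shifted to start at $t_j=(\ln q_j)/r_j<0$. We may set $\xi_j=I[T_j\le0]$. Let $\tau$ be the first time $u$ at which $l+\sum_ja_jI[T_j\le u]\ge y$. The probability to be bounded is $\Pr[\tau\le0]$.

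Almost surely there is a unique $i$ with $T_i=\tau$. Let $J=\{j:T_j<\tau\}$ and $K=l+\sum_{j\in J}a_j$. The possible pairs $(i,J)$ are those with $i\notin J$ and $K<y\le K+a_i$. Each has $K\ge y-1>l$, so $J$ is nonempty. It suffices to bound $\Pr[\tau\le0\mid i,J]$ for each pair.

A possible pair occurs exactly when the indices in $J$ arrive before $i$ and all others arrive after $i$. The conditional density of $\tau$ is therefore proportional to
$$
w(u)=e^{-r_iu}\prod_{j\in J}\big(1-q_je^{-r_ju}\big)\prod_{j\notin J\cup\{i\}}\min\{1,\ q_je^{-r_ju}\}
$$
for $u>t_*=\max_{j\in J\cup\{i\}}t_j$. Set $w(u)=0$ for $u\le t_*$.

For $u>t_*$ and $j\in J$, the inequality $e^{-s}\ge1-s$ gives
$$
0<1-q_je^{-r_ju}\le p_j(1+a_jq_ju).
$$
Hence
$$
\frac{d}{du}\ln\big(1-q_je^{-r_ju}\big)=-r_j+\frac{r_j}{1-q_je^{-r_ju}}\ge-r_j+\frac{a_j}{1+a_jq_ju}.
$$
Each remaining factor of $w$, with index $j$, has logarithmic derivative at least $-r_j$. Put $b=\sum_{j\in J}a_j^2q_j/K\in(0,1)$. We apply Eqn. 6, and then Jensen's inequality for $s\mapsto1/s$ with weights $l/K$ and $a_j/K$. Apart from finitely many $u>t_*$, this gives
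$$
(\ln w)'(u)\ge-v+l+\sum_{j\in J}\frac{a_j}{1+a_jq_ju}\ge-v+\frac K{1+bu}\ge-v+\frac{y-1}{1+bu}.
$$
For $u>t_*$, the number $1+bu$ is an average of positive numbers, so $t_*\ge-1/b$.

The last expression in the display is the logarithmic derivative of
$$
w_0(u)=(1+bu)^{(y-1)/b}e^{-vu},\qquad u>-1/b.
$$
Thus $w/w_0$ is nondecreasing on $(-1/b,\infty)$. Comparing this ratio with its value at $0$ yields
$$
\Pr[\tau\le0\mid i,J]\le\frac{\int_{-1/b}^0w_0(u)\,du}{\int_{-1/b}^\infty w_0(u)\,du}.
$$
With $\theta=1/b$, the substitution $r=v(\theta+u)$ shows that the right side equals $G(\theta(y-1)+1,\theta v)$. ∎

The function $H$ does not increase when $y-1$ and $v$ are multiplied by a common factor larger than $1$. The next lemma compares $Z$ with a sum in exactly this form, which is why the transfer loses nothing.

**Lemma 3.** *Let $m\ge2$, let $x_1,\dots,x_m,\mu$ have norm at most $1/2$, and put $R=1/2+\|\mu\|$. If the value of $Z$ at $x_1,\dots,x_m$ is at least $1$, then*
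$$
\sum_i\|x_i-\mu\|^2-R^2\ge Z-1.
$$

*Proof.* Put $\beta=1/2+\|\bar x\|\in[1/2,1]$. By Eqn. 1 and $Z\ge1$,
$$
\beta(1-\beta)=\frac14-\|\bar x\|^2\ge\frac Qm\ge\frac1m\Big(1-\frac1m\Big).
$$
Since $s(1-s)$ decreases on $[1/2,1]$, we have $\beta\le1-1/m$. Therefore
$$
m\beta^2=m\beta-m\beta(1-\beta)\le m-1-Q.
$$
Let $d=\|\bar x-\mu\|$. The triangle and Cauchy–Schwarz inequalities give
$$
R^2\le(\beta+d)^2\le\frac{m\beta^2}{m-1}+md^2\le1-\frac Q{m-1}+md^2.
$$
Subtracting this from $\sum_i\|x_i-\mu\|^2=Q+md^2$ proves the claim. ∎

**Lemma 4.** *If $X_1,\dots,X_m$ are admissible, $E[Z]\le v$, $v>0$ and $y>v+1$, then $\Pr[Z\ge y]\le H(y,v)$.*

*Proof.* Translate the ball so that it is centered at the origin. Put $\mu=E[\bar X]$, $R=1/2+\|\mu\|\le1$ and $W=\sum_i\|X_i-\mu\|^2$. By independence,
$$
E[W]-E[Q]=mE\|\bar X-\mu\|^2=\frac1m\sum_iE\|X_i-E[X_i]\|^2\le\frac{E[W]}m .
$$
Hence $E[W]\le E[Z]\le v$.

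The variables $Y_i=\|X_i-\mu\|^2/R^2$ are independent, lie in $[0,1]$, and have total mean at most $v/R^2$. By Lemma 3, the event $Z\ge y$ implies $\sum_iY_i\ge1+(y-1)/R^2$. Lemma 2 now gives
$$
\Pr[Z\ge y]\le H\Big(1+\frac{y-1}{R^2},\frac v{R^2}\Big)=\sup_{\theta\ge1/R^2}G\big(\theta(y-1)+1,\theta v\big)\le H(y,v).\qquad∎
$$

*Proof of Theorem 3.* By Lemma 4, it suffices to show that $G(\theta(y-1)+1,\theta v)$ is nonincreasing in $\theta\ge1$. Write $a=\theta(y-1)+1$ and $b=\theta v$. The assumption $y\ge v+2$ gives $a-b\ge2$.

For $0<r\le b$, put $s=1-r/a\in[2/a,1)$ and
$$
h(r)=\frac{\ln(a/r)}{a-r}=\frac1a\sum_{j\ge0}\frac{s^j}{j+1}.
$$
Differentiating the series and using Lemma 1,
$$
rh'(r)=-\frac1a\sum_{j\ge0}\frac{s^j}{(j+1)(j+2)}\le-\frac1{2a}-\frac1{3a^2}\le\frac{\Gamma'(a)}{\Gamma(a)}-\ln a .
$$
Since $(rg_a(r))'=(a-r)g_a(r)$, it follows that
$$
\big(rh(r)g_a(r)\big)'=\Big(rh'(r)+\ln\frac ar\Big)g_a(r)\le\Big(\frac{\Gamma'(a)}{\Gamma(a)}-\ln r\Big)g_a(r)=-\partial_ag_a(r).
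$$
Integrating over $(0,b]$ gives $\partial_aG(a,b)\le-bh(b)g_a(b)$. Therefore
$$
\theta\frac d{d\theta}G(a,b)=(a-1)\,\partial_aG(a,b)+bg_a(b)\le bg_a(b)\big(1-(a-1)h(b)\big).
$$
The logarithmic mean is at most the arithmetic mean, so $h(b)\ge2/(a+b)\ge1/(a-1)$. The derivative is thus nonpositive, and $H(y,v)=G(y,v)$.

The equality at integer thresholds follows from part 3 of Theorem 2. ∎

### 6.3. Proof of Theorem 4

We compare the gamma and normal laws by a change of variables. Related comparisons, in terms of the signed log-likelihood ratio, appear in Zubkov and Serov (2013) and Harremoës (2016).

**Lemma 5.** *If $\sqrt y>x\ge1$, then $G\big(y,(\sqrt y-x)^2\big)\le\bar\Phi(2x)$.*

*Proof.* Let $\gamma$ have density $g_y$, and put $\epsilon=1/\sqrt y<1$. The left side is $\Pr[\sqrt y-\sqrt\gamma\ge x]$. For $1\le s<\sqrt y$, the density of $\sqrt y-\sqrt\gamma$ at $s$ is $\sqrt{2/\pi}\,e^{-F(s)}$, where
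$$
\begin{aligned}
F(s)&=\rho(y)+s^2-\frac{2s}\epsilon-\Big(\frac2{\epsilon^2}-1\Big)\ln(1-\epsilon s)\\
&=\rho(y)+2s^2+\sum_{n\ge1}\epsilon^n\Big(\frac{2s^{n+2}}{n+2}-\frac{s^n}n\Big).
\end{aligned}
$$
Since $s\ge1$, all terms with $n\ge2$ are nonnegative. Lemma 1 gives $\rho(y)\ge\epsilon^2/18$. Hence
$$
F(s)\ge2s^2+\epsilon\Big(\frac{2s^3}3-s\Big)+\epsilon^2\Big(\frac{s^4-s^2}2+\frac1{18}\Big).
$$

Let $\psi(s)=s+\epsilon(s^2-1)/6$. Using $\ln(1+u)\ge u-u^2/2$ for $u\ge0$, we obtain
$$
2\psi(s)^2-\ln\psi'(s)\le2s^2+\epsilon\Big(\frac{2s^3}3-s\Big)+\epsilon^2\,\frac{s^4-s^2+1}{18}\le F(s).
$$
The density is therefore at most $\sqrt{2/\pi}\,e^{-2\psi(s)^2}\psi'(s)$. The integral of this function over $s\ge x$ is $\bar\Phi(2\psi(x))$, and $\psi(x)\ge x$. ∎

*Proof of Theorem 4.* Put $v=E[Z]$. If $v=0$, then $Z=0$ almost surely and there is nothing to prove. Otherwise $y=(\sqrt v+x)^2>v+1$, and Lemma 4 bounds the probability by $H(y,v)$.

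For $\theta\ge1$, the assumption $x\ge1$ gives
$$
a:=\theta(y-1)+1=\theta v+2\theta x\sqrt v+\theta(x^2-1)+1\ge\big(\sqrt{\theta v}+x\big)^2.
$$
By Lemma 5, $G(a,\theta v)\le G(a,(\sqrt a-x)^2)\le\bar\Phi(2x)$. Hence $H(y,v)\le\bar\Phi(2x)$.

The statement about $U$ follows from parts 1 and 2 of Theorem 2. ∎

### 6.4. Proof of Theorem 5

Each term of Eqn. 1 involves two observations, and resampling both can change $Z$ by nearly $2$. The next lemma lets us pay for only one of them.

**Lemma 6.** *Let $X,Y$ be independent bounded random vectors. Let $A$ be an event determined by $X$, and $B$ an event determined by $Y$. Then*
$$
E\big[\|X-Y\|^2I[A\cap B]\big]\le E\|X-Y\|^2\cdot\Pr[A\cup B].
$$

*Proof.* Put $\alpha=\Pr[A]$, $\beta=\Pr[B]$, $\bar\alpha=1-\alpha$ and $\bar\beta=1-\beta$. The claim is immediate if $\alpha$ or $\beta$ is $0$ or $1$, so assume otherwise.

Let $X^1,X^0$ have the laws of $X$ given $A$ and given its complement. Define $Y^1,Y^0$ likewise from $B$, and take all four independent. Put $D_{kl}=E\|X^k-Y^l\|^2$. Minkowski's inequality gives
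$$
\sqrt{D_{11}}\le\sqrt{D_{10}}+\sqrt{D_{00}}+\sqrt{D_{01}}.
$$
Let $p=\Pr[A\cup B]=\bar\alpha\beta+\alpha\beta+\alpha\bar\beta$. By Cauchy–Schwarz,
$$
D_{11}\le p\Big(\frac{D_{10}}{\bar\alpha\beta}+\frac{D_{00}}{\alpha\beta}+\frac{D_{01}}{\alpha\bar\beta}\Big).
$$
The left side of the lemma is $S=\alpha\beta D_{11}$. Multiplying by $\alpha\beta\bar\alpha\bar\beta$ and using $\bar\alpha\bar\beta=1-p$, we get
$$
(1-p)S\le p\big(\alpha\bar\beta D_{10}+\bar\alpha\bar\beta D_{00}+\bar\alpha\beta D_{01}\big)=p\big(E\|X-Y\|^2-S\big).
$$
Adding $pS$ to both sides finishes the proof. ∎

*Proof of Theorem 5.* Fix $i<j$ and condition on the other $m-2$ observations. Let $c$ be their mean and $Q_0$ their centered sum of squares. If $m=2$, take any $c$ in the ball and $Q_0=0$. We have
$$
Q=Q_0+\|X_i-c\|^2+\|X_j-c\|^2-\frac1m\|X_i+X_j-2c\|^2 .
$$
By the parallelogram identity and Eqn. 1,
$$
Z=Z_0+f(X_i)+f(X_j)+\frac{\|X_i-X_j\|^2}{m-1},
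$$
where $Z_0=mQ_0/(m-1)$ and $f(u)=\frac{m-2}{m-1}\|u-c\|^2$. Since $c$ lies in the ball, $0\le f\le(m-2)/(m-1)$. The last term lies in $[0,1/(m-1)]$.

Define $A=\{Z_0+f(X_i)>t-1\}$ and $B=\{Z_0+f(X_j)>t-1\}$. The preceding bounds show that
$$
\{Z>t\}\subseteq A\cap B,\qquad A\cup B\subseteq\{Z>t-1\}.
$$
We apply Lemma 6 and then remove the conditioning, which does not affect $E\|X_i-X_j\|^2$. This yields
$$
E\big[\|X_i-X_j\|^2I[Z>t]\big]\le E\|X_i-X_j\|^2\cdot\Pr[Z>t-1].
$$
Summing over $i<j$ and dividing by $m-1$ proves Eqn. 4.

Let $v=E[Z]$, which we may assume positive, and let $M(\lambda)=E[e^{\lambda Z}]$. Eqn. 4 says that the law of $Z$ reweighted by $Z/v$ is stochastically smaller than the law of $Z+1$. Thus $M'(\lambda)\le ve^\lambda M(\lambda)$ for $\lambda\ge0$, and the reverse inequality holds for $\lambda\le0$. Integrating from $0$ gives $\ln M(\lambda)\le v(e^\lambda-1)$ in both cases.

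For $0\le y<v$ and $s>0$, Markov's inequality and $1-e^{-s}\ge s/(1+s)$ give
$$
\Pr[Z\le y]\le\exp\Big(sy-\frac{vs}{1+s}\Big).
$$
Choose $1+s=\sqrt{v/y}$, or let $s\to\infty$ if $y=0$. The bound becomes $e^{-(\sqrt v-\sqrt y)^2}$. Hence $L(x)\le e^{-x^2}$, and Theorem 2 gives equality.

For $y>v$, use $e^\lambda-1\le\lambda/(1-\lambda/2)$ on $[0,2)$ and choose $1-\lambda/2=\sqrt{v/y}$. This gives $\Pr[Z\ge y]\le e^{-2(\sqrt y-\sqrt v)^2}$, so $U(x)\le e^{-2x^2}$. ∎

### 6.5. Proofs of Corollaries 2 and 3

In Corollary 2, every assertion of validity follows from Theorems 4 and 5, and every assertion of invalidity from Theorem 2 with $m_0=5$.

For Corollary 3, apply Theorems 4 and 5 to the margins divided by $2$, with $x=z_{\delta/|\mathcal F|}/2$ and $x=\sqrt{\ln(|\mathcal F|/\delta)}$ respectively. Then take a union bound over the $2|\mathcal F|$ events. ∎

## 7. Conclusion

We have determined the optimal form of the standard deviation bounds behind the margin theory of Gao and Zhou (2013). Their lower-tail width can be divided by exactly $\sqrt2$ at every confidence level. Their upper-tail width is too small, and the correct width is exactly $z_\delta/(2\sqrt m)$ whenever $z_\delta\ge2$. In both cases samples of rare events are asymptotically the worst, and allowing unequal distributions or vector values costs nothing.

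Our optimality statements concern the worst case over all sample sizes, and we have not determined the best constants for a fixed $m$. Two further questions remain open: the exact value of $U(x)$ for $0<x<1$, and whether Theorem 3 has an exact Poisson counterpart for the lower tail at positive thresholds.
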